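\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\p}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{A universal first passage exponent for supercritical Galton-Watson processes with finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $Z_n$ be a Galton-Watson process whose offspring distribution has mean $m>1$ and finite positive variance, and let $\tau_x$ be the first time at which $W_n=Z_n/m^n$ exceeds $x$. For every fixed $x$ above an explicit threshold, we prove that
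\[
\p(\tau_x=n)\sim c(x)\,m^{-\beta n}\quad\text{as } n\to\infty .
\]
The exponent $\beta\in(1/2,1)$ depends on $m$ alone, and comes from the persistence of a Gaussian autoregressive sequence. It also governs $\sup_n W_n$. This supremum is first attained at time $n$ with probability asymptotic to a multiple of $m^{-(\beta-1/2)n}$, and its $k$-th heaviest atom has mass of order $k^{-\beta-1/2}$. When the offspring is also bounded by $d$, we obtain for $x\ge2$ an upper bound with the same exponent and with constants depending only on $m$ and $d$. In that case the size of the tree that Fernley and Jacob build from fecund individuals has a tail of order $t^{-\beta}$, and hence infinite mean.
\end{abstract}

\section{Introduction}

Let $(Z_n)_{n\ge0}$ be a Galton-Watson process started from one individual. We write $\xi$ for a variable with the offspring distribution, and assume throughout that
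\[
m=\E\xi>1,\qquad 0<\sigma^2=\Var\xi<\infty .
\]
The martingale $W_n=Z_n/m^n$ has a limit $W_\infty$, of mean $1$ and variance $\sigma^2/(m^2-m)$. For $x\ge1$ we set
\[
\tau_x=\inf\{n: W_n>x\},\qquad W_n^*=\max_{k\le n}W_k,\qquad W^*=\sup_k W_k,
\]
and we let $N=\inf\{n:W_n=W^*\}$.

Much is known about how likely the martingale is to become large. For bounded offspring, the right tail of $W_\infty$ was described with increasing precision by Harris~\cite{Har48}, Biggins and Bingham~\cite{BB93}, and Fleischmann and Wachtel~\cite{FW09}. Heavy tails are treated in~\cite{WDK13}. Fernley and Jacob~\cite{FJ23} proved that, if $\xi\le d$, then for all $n$ and $x$
\begin{equation}\label{eq:FJ}
\p(W_n\ge x)\le c_1\exp\Big\{-c_2\frac{m-1}{m}\frac xd\Big\},
\end{equation}
with absolute constants $c_1,c_2>0$. Typical late fluctuations are also well understood. The difference $W_\infty-W_n$ is asymptotically mixed Gaussian on the scale $m^{-n/2}$, see Heyde~\cite{Hey71}, and Iksanov and Kabluchko~\cite{IK16} for a functional version. The law of the iterated logarithm~\cite{HL71} shows that $W_n>W_\infty$ infinitely often on survival. Thus $N$ is finite and the law of $W^*$ is purely atomic. Schulte-Geers and Stadje~\cite{SGS15} study the same phenomenon in P\'olya's urn.
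\bigskip

Our question comes from the proof of~\eqref{eq:FJ}. Fernley and Jacob call an individual \emph{fecund} if its descendants alone bring the martingale above the level $x=8md/(m-1)$. They explore its progeny until this happens, and start again from each individual at which the exploration stopped. This defines a tree $T$, whose construction is recalled in Section~\ref{sec:bounded}, and they show that its number of internal vertices has an exponential tail. \emph{How long does it take for an individual to turn out fecund, and how large is $T$ once its leaves are counted?} For the ancestor, this asks for the behaviour of $\p(\tau_x=n)$ when $x$ is fixed and $n\to\infty$. To our knowledge this regime has not been studied, and the results above do not determine it.

Two guesses come to mind. Passage at time $n$ typically requires $W_\infty$ to be within about $m^{-n/2}$ of $x$, which suggests the order $m^{-n/2}$. On the other hand, generation $n$ contributes a variance of order $m^{-n}$, and a Brownian motion first hits a level during a given time interval of that length with probability of order $m^{-n}$. Both guesses are wrong, for every offspring distribution that we consider. Define $\beta=\beta(m)$ by letting $m^{-\beta}$ be the largest eigenvalue, on $L^2(0,\infty)$, of the kernel
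\begin{equation}\label{eq:kernel}
(u,v)\mapsto\frac1{\sqrt{2\pi}}\exp\Big\{\sqrt m\,uv-\frac{m+1}4(u^2+v^2)\Big\}.
\end{equation}
Let $k_*$ be the smallest positive value that $\xi$ takes with positive probability, and let $x_*=\max(1,k_*/m)$.

\begin{theorem}\label{thm:passage}
We have $1/2<\beta(m)<1$. For any offspring distribution with mean $m>1$ and finite positive variance, and any $x\ge x_*$, there is $c(x)\in(0,\infty)$ such that
\[
\p(\tau_x=n)\sim c(x)\,m^{-\beta n}\quad\text{as }n\to\infty .
\]
\end{theorem}

The remaining levels are trivial: if $1\le x<x_*$, then $\tau_x\in\{1,\infty\}$. The same exponent describes the supremum of the martingale.

\begin{theorem}\label{thm:sup}
For any offspring distribution with mean $m>1$ and finite positive variance, there are $c',c''\in(0,\infty)$ such that
\[
\p(N=n)\sim c'\,m^{-(\beta-1/2)n},\qquad \E[W^*-W_n^*]\sim c''\,m^{-\beta n}.
\]
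Moreover, if $q_1\ge q_2\ge\cdots$ are the masses of the atoms of $W^*$, then $k^{\beta+1/2}q_k$ is bounded away from $0$ and $\infty$.
\end{theorem}

For bounded offspring we obtain an estimate that is uniform in the sense of~\eqref{eq:FJ}, and we find the size of $T$.

\begin{theorem}\label{thm:bounded}
For $m>1$ and an integer $d>m$, there are $C,c>0$, depending only on $m$ and $d$, such that for every nonconstant offspring distribution on $\{0,\dots,d\}$ with mean $m$,
\begin{equation}\label{eq:uniform}
\p(n<\tau_x<\infty)\le Ce^{-cx}m^{-\beta n},\qquad n\ge0,\ x\ge2 .
\end{equation}
The number $|T|$ of vertices of the Fernley--Jacob tree satisfies
\[
c_0\,t^{-\beta}\le\p(|T|>t)\le Ct^{-\beta},\qquad t\ge1,
\]
where $c_0>0$ depends on the distribution. In particular $\E|T|=\infty$.
\end{theorem}

\begin{remark}
The eigenvalue itself is a known quantity. Put $\lambda=m^{1/2-\beta}$. The stationary Gaussian sequence with covariance $m^{-|i-j|/2}$ stays positive for $n$ steps with probability of order $\lambda^n$, because its killed transition kernel, once symmetrised, is $\sqrt m$ times~\eqref{eq:kernel}. This rate was studied by Majumdar, Bray and Ehrhardt~\cite{MBE01}. See~\cite{AMZ21,HKW20} for general autoregressive sequences, and~\cite{ABRS23} for the duality between contracting and expanding ones.
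\end{remark}

\begin{remark}
Some moment assumption is needed. Suppose that $\p(\xi>t)\sim t^{-\alpha}$ with $1<\alpha<1+\beta$, and that $x$ is large. By the Kesten--Stigum theorem, with probability bounded below we have $\tau_x>n$ and $Z_n$ of order $m^n$. A single litter then causes passage at time $n+1$ with probability of order $m^{(1-\alpha)n}\gg m^{-\beta n}$. We do not know whether finite variance is necessary.
\end{remark}

\section{Proof of Theorem~\ref{thm:passage}}

The idea is to measure the distance from $Z_n$ to the barrier $xm^n$ in units of one generation's fluctuations. This distance almost follows the unstable recursion $u\mapsto\sqrt m\,u-G$, with $G$ standard Gaussian. The event $\{\tau_x=n\}$ is exponentially unlikely, so the errors of this approximation must be small relative to $m^{-\beta n}$. We control them with a weight $(1+u)^{-p}$. The recursion requires $p>2\beta$, while a finite variance gives summable errors for $p<2$. The inequality $\beta<1$ makes both possible.

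We write $r=\sqrt m$ and $\mu=m^{-\beta}$, so that $\lambda=r\mu$. We denote by $\phi$ and $\Phi$ the standard Gaussian density and distribution function, by $(\cF_n)$ the natural filtration, and by $\p_z$ the law of the process started from $z$ individuals. In this section, the constants $C,c>0$ depend only on $m$ and on an upper bound for $\sigma$. Limits are taken for a fixed offspring distribution.

Functions on $[0,\infty)$ are extended by $0$ to the negative half-line. The Gaussian recursion, killed when it becomes negative, has the transition operator
\[
Pf(u)=\E f(ru-G)=\int_0^\infty\phi(v-ru)f(v)\,dv,\qquad u\ge0 .
\]

\begin{lemma}\label{lem:mu}
We have $\max\{1/m,1/(2r)\}<\mu<1/r$. In particular $1/2<\beta<1$, and $\beta(m)\to1/2$ as $m\to\infty$.
\end{lemma}

Fix $p=1+\beta$, so that $1<p<2$ and $r^{-p}<\mu$, and set $w(u)=(1+u)^{-p}$. Let $\cC$ be the space of $C^1$ functions on $[0,\infty)$ that vanish at infinity and satisfy
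\[
\|f\|:=\sup_{u\ge0}(1+u)^{p+1}|f'(u)|<\infty .
\]
Then $w\in\cC$, and every $f\in\cC$ satisfies $|f|\le\|f\|w$ and
\begin{equation}\label{eq:dilation}
|f(\vartheta u)-f(u)|\le C(1-\vartheta)\|f\|w(u),\qquad 1/2\le\vartheta\le1 .
\end{equation}

\begin{lemma}\label{lem:gauss}
There are a bounded continuous function $h>0$ on $[0,\infty)$ and a linear form $\nu$ on $\cC$, with $\nu(g)>0$ whenever $g>0$, such that the following holds. For $g\in\cC$, the functions $f_j=\mu^{-j}P^jg$ belong to $\cC$, satisfy $\|f_j\|\le C\|g\|$, and converge uniformly to $\nu(g)h$.
\end{lemma}

To compare the branching process with $P$, we normalise by a truncated variance. This is a classical way to make Berry--Esseen errors summable without extra moments, see~\cite{FKK66}. Let
\[
X=\frac{\xi-m}\sigma,\qquad \kappa(y)=\E[X^2\wedge y],
\]
so that $\kappa(y)\uparrow1$. Let $k_0\ge0$ be the least integer with $\kappa(m^{k_0})\ge1/2$. For a barrier $y\ge m^{k_0}$ and a population size $z$, define
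\[
s(y)=\sigma\sqrt{y\kappa(y)/m},\qquad u(y,z)=\frac{y-z}{s(y)},
\]
\[
\eps(y)=y^{-(2-p)/4}+y\E\min\big\{|X/\sqrt y|^3,|X/\sqrt y|^p\big\}+\kappa(my)-\kappa(y).
\]
The middle term equals $\E[X^2\min(t,t^{p-2})]$ with $t=|X|/\sqrt y$. The sum of $\min(t,t^{p-2})$ over any geometric progression of ratio $r$ is at most $C$. Hence
\begin{equation}\label{eq:summable}
\sum_{i\ge0}\eps(ym^i)\le C .
\end{equation}

\begin{lemma}\label{lem:step}
Let $y\ge m^{k_0}$, let $0\le z\le y$ be an integer, and put $u=u(y,z)$. For all $f\in\cC$,
\[
\big|\E_zf\big(u(my,Z_1)\big)-Pf(u)\big|\le C\eps(y)\|f\|w(u).
\]
\end{lemma}

Given $x\ge1$, we write $U_n=u(xm^n,Z_n)$ for $n\ge k_0$. Summing the one-step errors gives the main estimate.

\begin{lemma}\label{lem:main}
For $x\ge1$ and $n\ge k\ge k_0$, we have on $\{\tau_x>k\}$
\begin{equation}\label{eq:apriori}
\E[w(U_n);\tau_x>n\mid\cF_k]\le C\mu^{n-k}w(U_k).
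\end{equation}
There is $H(x)\in[0,\infty)$, positive if $x\ge x_*$, such that for all $g\in\cC$
\begin{equation}\label{eq:limit}
\mu^{-n}\E[g(U_n);\tau_x>n]\longrightarrow H(x)\nu(g).
\end{equation}
\end{lemma}

The last lemma concerns the probability of crossing the barrier at some later time. With independent standard Gaussian variables $G_i$, set
\[
\psi(y,z)=\p_z\Big(\sup_j Z_j/m^j>y\Big),\qquad
\Psi(u)=\p\Big(\sup_{j\ge1}\sum_{i=1}^jr^{-i}G_i>u\Big).
\]

\begin{lemma}\label{lem:psi}
On $[0,\infty)$, the functions $\Psi$ and $-\Psi'$ are positive and smooth, and $\Psi,\Psi',\Psi''$ decay faster than any power. For $y\ge m^{k_0}$ and $0\le z\le y$ we have $\psi(y,z)\le Cw(u(y,z))$, and
\[
\sup_{0\le z\le y}\frac{|\psi(y,z)-\Psi(u(y,z))|}{w(u(y,z))}\longrightarrow0\quad\text{as }y\to\infty .
\]
\end{lemma}

These lemmas imply Theorem~\ref{thm:passage}. Indeed, by the Markov property,
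\begin{align}
\p(n<\tau_x<\infty)&=\E[\psi(xm^n,Z_n);\tau_x>n]\notag\\
&=\E[\Psi(U_n);\tau_x>n]+o(1)\E[w(U_n);\tau_x>n]\notag\\
&=\big(H(x)\nu(\Psi)+o(1)\big)\mu^n.\label{eq:tail}
\end{align}
Taking differences gives the theorem, with $c(x)=(\mu^{-1}-1)H(x)\nu(\Psi)$.

\begin{proof}[Proof of Lemma~\ref{lem:mu}]
Let $\cH=L^2([0,\infty),e^{(m-1)u^2/2}du)$. Multiplication by $e^{(m-1)u^2/4}$ is an isometry from $\cH$ onto $L^2(0,\infty)$, and it turns $P$ into the operator with kernel~\eqref{eq:kernel}. This kernel is symmetric and strictly positive, and it is square integrable because $m+1>2r$. By the Perron--Frobenius theorem for such kernels (Jentzsch's theorem), $\mu$ is a simple eigenvalue, it has a unit eigenvector $h>0$, and all other eigenvalues have smaller modulus. So $\mu^{-1}P$ is a contraction of $\cH$, and $\mu^{-j}P^jf\to\langle f,h\rangle_\cH\, h$ in $\cH$. The Cauchy--Schwarz inequality gives
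\begin{equation}\label{eq:CS}
|Pf(u)|\le\|f\|_\cH\Big(\int_0^\infty\phi(v-ru)^2e^{-(m-1)v^2/2}dv\Big)^{1/2}\le Ce^{-cu^2}\|f\|_\cH .
\end{equation}
In particular $h$ is continuous and has Gaussian decay. Integrating $\mu h=Ph$ against $1$ and against $u$, we find
\begin{align*}
\mu\int_0^\infty h(u)\,du&=\frac1r\int_0^\infty h(v)\Phi(v)\,dv,\\
\mu\int_0^\infty uh(u)\,du&=\frac1m\int_0^\infty h(v)\E[(v+G)^+]\,dv .
\end{align*}
It remains to note that $1/2<\Phi(v)<1$ and $\E[(v+G)^+]>v$ for $v>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
The weight $w$ is not in $\cH$, so we split $P$ as is usual in proofs of quasi-compactness (compare~\cite[Section 4.2]{HKW20}). Write $w_q(u)=(1+u)^{-q}$ and $Af=P(f\1_{(R,\infty)})$. For $q>0$ we have $Pw_q(u)/w_q(u)\to r^{-q}$ as $u\to\infty$, and also $Aw_q\le(1+R)^{-q}$. We can therefore fix $\theta\in(r^{-p},\mu)$ and then $R>0$ such that
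\[
Aw_p\le\theta w_p,\qquad rAw_{p+1}\le\theta w_{p+1}.
\]
Put $g_i=\1_{[0,R]}\,\mu^{-i}A^ig$, so that $\|g_i\|_\cH\le C(\theta/\mu)^i\|g\|$. By induction on $j$,
\[
f_j=\mu^{-j}A^jg+\sum_{i=0}^{j-1}(\mu^{-1}P)^{j-i}g_i .
\]
The first term is bounded by $(\theta/\mu)^j\|g\|$. By~\eqref{eq:CS}, the $i$-th summand is bounded by $C\|g_i\|_\cH$ and converges uniformly to $\langle g_i,h\rangle_\cH\, h$ as $j\to\infty$. Thus $\sup|f_j|\le C\|g\|$, and $f_j\to\nu(g)h$ uniformly, where $\nu(g)=\sum_i\langle g_i,h\rangle_\cH$. This is positive when $g>0$.

Each $f_j$ is $C^1$ and vanishes at infinity. Differentiating the kernel gives $\sup|(Pf)'|\le C\sup|f|$, so $\sup|f_j'|\le C\|g\|$ for all $j$. Integrating by parts instead gives
\[
\mu f_{j+1}'(u)=r\phi(ru)f_j(0)+rP(f_j'\1_{[0,R]})(u)+rA(f_j')(u).
\]
The first two terms are bounded by $C\|g\|w_{p+1}(u)$, and the last by $\theta\|f_j\|w_{p+1}(u)$. Hence $\|f_{j+1}\|\le C\|g\|+(\theta/\mu)\|f_j\|$, which proves the bound on $\|f_j\|$.
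\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Assume $\|f\|\le1$ and write $\eps=\eps(y)$. With independent copies $X_i$ of $X$, we have $u(my,Z_1)=\vartheta(ru-Y)$, where
\[
Y=\frac{X_1+\dots+X_z}{\sqrt{y\kappa(y)}},\qquad\vartheta=\sqrt{\frac{\kappa(y)}{\kappa(my)}}.
\]
Here $\E Y^2\le2$, $1/2\le\vartheta\le1$ and $1-\vartheta\le2\eps$. Chebyshev's inequality gives
\[
\E w(ru-Y)\le w(ru/2)+\p(|Y|>ru/2)\le Cw(u).
\]
By~\eqref{eq:dilation}, it therefore suffices to prove
\begin{equation}\label{eq:goal}
|\E f(ru-Y)-\E f(ru-G)|\le C\eps w(u).
\end{equation}

Suppose first that $z<y-y^{3/4}$, so that $u\ge y^{1/4}/\sigma$. Then
\[
|\E f(ru-Y)-f(ru)|\le\frac{\E|Y|}{(1+ru/2)^{p+1}}+2\p(|Y|>ru/2)\le\frac C{(1+u)^2},
\]
and the same holds with $G$ in place of $Y$. Since $(1+u)^{-2}\le Cy^{-(2-p)/4}w(u)$, we obtain~\eqref{eq:goal}.

Suppose now that $z\ge y-y^{3/4}$. We claim that
\begin{equation}\label{eq:BE}
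|\p(Y\le t)-\Phi(t)|\le C\eps(1+|t|)^{-p},\qquad t\in\mathbb R .
\end{equation}
By Chebyshev's inequality, we may assume that $\eps$ is smaller than any given constant. Define $Y'$ like $Y$, using the variables $X_i'=(X_i\wedge\sqrt y)\vee(-\sqrt y)$. They satisfy $\E[X_1'^2]=\kappa(y)$ and $|\E X_1'|\le\E[|X|;|X|>\sqrt y]\le\eps/\sqrt y$. Since also $1-z/y\le y^{-1/4}\le\eps$, we get
\[
|\E Y'|\le C\eps,\qquad|\Var Y'-1|\le C\eps,\qquad\frac{z\E|X_1'-\E X_1'|^3}{(y\kappa(y))^{3/2}}\le C\eps .
\]
We use Nagaev's nonuniform Berry--Esseen bound~\cite[Chapter V]{Pet75}: if the $\eta_i$ are i.i.d.\ and centred, and their sum has variance $1$, then
\[
\Big|\p\Big(\sum\eta_i\le t\Big)-\Phi(t)\Big|\le C(1+|t|)^{-3}\sum\E|\eta_i|^3,
\]
with an absolute constant. Apply this to the standardised version of $Y'$. Changing the mean and variance of a standard Gaussian by $O(\eps)$ changes its distribution function by at most $C\eps(1+|t|)^{-3}$. So~\eqref{eq:BE} holds for $Y'$.

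If exactly one of $Y,Y'$ is at most $t$, then $|Y|+|Y'|\ge|t|$, and some $|X_i|$ exceeds $\sqrt y$. Therefore
\[
(1+|t|)^p\,|\p(Y\le t)-\p(Y'\le t)|\le z\E\big[(1+|Y|+|Y'|)^p;|X_1|>\sqrt y\big].
\]
We have $|Y|+|Y'|\le C|X_1|/\sqrt y+S$, where $S$ is independent of $X_1$ and $\E S^2\le C$. The right-hand side is thus at most $Cy\E[|X/\sqrt y|^p;|X|>\sqrt y]\le C\eps$. This proves~\eqref{eq:BE}, and by taking left limits the same bound holds for $\p(Y<t)$.

Finally,
\[
\E f(ru-Y)=-\int_0^\infty f'(t)\p(ru-t\le Y\le ru)\,dt,
\]
and likewise for $G$. So the left-hand side of~\eqref{eq:goal} is at most
\[
C\eps\int_0^\infty(1+t)^{-p-1}\big[(1+ru)^{-p}+(1+|ru-t|)^{-p}\big]dt .
\]
Splitting the integral at $t=ru/2$ bounds this by $C\eps w(u)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Write $\E'$ for the expectation given $\cF_k$, and work on $\{\tau_x>k\}$. Let $f_j=\mu^{-j}P^jg$ and $D_if=\E[f(U_{i+1})\mid\cF_i]-Pf(U_i)$. Our functions vanish on the negative half-line, so telescoping the sequence $\mu^{k-i}\E'[f_{n-i}(U_i);\tau_x>i]$, for $k\le i\le n$, gives
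\begin{equation}\label{eq:telescope}
\mu^{k-n}\E'[g(U_n);\tau_x>n]=f_{n-k}(U_k)+\sum_{i=k}^{n-1}\mu^{k-i-1}\E'[D_if_{n-i-1};\tau_x>i].
\end{equation}
By Lemmas~\ref{lem:gauss} and~\ref{lem:step}, we have $|D_if_j|\le C\eps(xm^i)\|g\|w(U_i)$ on $\{\tau_x>i\}$. When $g=w$, the left-hand side $\ell_n$ of~\eqref{eq:telescope} therefore satisfies
\[
\ell_n\le Cw(U_k)+C\sum_{i=k}^{n-1}\eps(xm^i)\ell_i .
\]
The discrete Gronwall inequality and~\eqref{eq:summable} yield~\eqref{eq:apriori}.

It follows that, for any $g\in\cC$, the $i$-th summand of~\eqref{eq:telescope} is bounded by $C\eps(xm^i)\|g\|$, uniformly in $n$. Moreover $D_if_j\to\nu(g)D_ih$ uniformly as $j\to\infty$. By dominated convergence, \eqref{eq:telescope} tends to $\nu(g)H_k$, where
\[
H_k=h(U_k)+\sum_{i\ge k}\mu^{k-i-1}\E'[D_ih;\tau_x>i].
\]
The choice $g=w$ shows that $H_k\ge0$ and that
\begin{equation}\label{eq:Hk}
|H_k-h(U_k)|\le C\sum_{i\ge k}\eps(xm^i).
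\end{equation}
Taking expectations gives~\eqref{eq:limit}, with $H(x)=\mu^{-k}\E[H_k;\tau_x>k]$ for every $k\ge k_0$.

Let now $x\ge x_*$. The right-hand side of~\eqref{eq:Hk} tends to $0$ as $k\to\infty$, and $\min_{[0,1]}h>0$. So $H(x)>0$ will follow if $\p(\tau_x>k,\,U_k\le1)>0$ for infinitely many $k$. We exhibit a suitable trajectory, each step of which has positive probability. Let $b<m$ be the smallest point of the support of $\xi$, and let $b'>m$ be another point of this support.
\begin{itemize}
\item If $b=0$, keep $Z_j=k_*$ for $1\le j\le j_0$, where $j_0\ge1$ is such that $xm^{j_0}\ge b'$. This respects the barrier because $k_*\le xm$. If $b\ge1$, set $j_0=0$.
\item For $j\ge j_0$, use only litters of sizes $b$ and $b'$, and let $Z_{j+1}$ be the largest attainable value not exceeding $xm^{j+1}$. This value exists and is positive.
\end{itemize}
For each $j\ge j_0$, either $Z_{j+1}=b'Z_j$ or $Z_{j+1}>xm^{j+1}-b'$. As $b'>m$, the second case occurs infinitely often. At those times $U_{j+1}\le b'/s(xm^{j+1})$, which tends to $0$.
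\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
The supremum defining $\Psi$ is the sum of $G_1/r$ and an independent variable bounded in modulus by $\sum_{i\ge2}r^{-i}|G_i|$, which has all moments. This gives the properties of $\Psi$.

Under $\p_z$, the martingale $M_j=(Z_j/m^j-z)/s(y)$ has increments of variance $zm^{-j}/(y\kappa(y))\le2m^{-j}$, and $\psi(y,z)=\p_z(\sup_jM_j>u(y,z))$. Kolmogorov's inequality gives $\psi(y,z)\le C(1+u(y,z))^{-2}$. As $p<2$, it only remains to show that $\psi(y,z)\to\Psi(u)$ whenever $y\to\infty$ and $u(y,z)\to u<\infty$.

In this case $Z_j/(ym^j)\to1$ in probability for each $j$. The central limit theorem, applied conditionally to one generation after another, shows that any finitely many of the increments $M_j-M_{j-1}$ converge jointly in law to the $r^{-j}G_j$. By Kolmogorov's inequality, $\sup_{j\ge J}|M_j-M_J|\to0$ in probability as $J\to\infty$, uniformly in $y$ and $z$. Hence $\sup_{j\ge1}M_j$ converges in law to the supremum defining $\Psi$, which has no atoms.
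\end{proof}

\section{Proof of Theorem~\ref{thm:sup}}

We obtain the results on the supremum by integrating over the level $x$. This requires bounds that decay in $x$. In the next lemma, which also serves for Theorem~\ref{thm:bounded}, the constant still depends only on $m$ and on an upper bound for $\sigma$.

\begin{lemma}\label{lem:level}
For $x\ge2$ and $n\ge0$, the probability $\p(n<\tau_x<\infty)$ is at most
\[
C\mu^n\Big(\mu^{-k_0}\p\big(W^*>\tfrac{3x}4\big)+\sum_{k\ge1}\mu^{-k}\p\big(W_{k-1}\le\tfrac{3x}4,\ W_k>\tfrac{7x}8\big)\Big).
\]
\end{lemma}

\begin{proof}
For all $k\ge k_0$ and $n\ge0$, we have
\[
\p(n<\tau_x<\infty\mid\cF_k)\le C\mu^{n-k}\big(\1_{\{\tau_x\le k\}}+w(U_k)\1_{\{\tau_x>k\}}\big).
\]
For $n\ge k$ this follows from~\eqref{eq:apriori} and the bound on $\psi$. For $n<k$ it follows from the bound on $\psi$ and from $\mu^{n-k}\ge1$.

Put $\tau'=\tau_{3x/4}$, so that $1\le\tau'\le\tau_x$. On $\{\tau'\le k_0\}$ we use the inequality at time $k_0$, and get the bound $C\mu^{n-k_0}$. On $\{\tau'=k\}$ with $k>k_0$ we use it at time $k$. If $W_k>7x/8$, we keep the bound $C\mu^{n-k}$. Otherwise $\tau_x>k$ and $U_k\ge r^k/(8\sigma)$, so the bound is $C\mu^{n-k}r^{-pk}\le C\mu^n$. Summing over these disjoint events proves the lemma.
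\end{proof}

In the rest of this section, constants may depend on the offspring distribution. We have $\p(W_{k_0}>x/2)\le2/x$, and $U_{k_0}\ge c\sqrt x$ on the complementary event. So~\eqref{eq:apriori} gives
\begin{equation}\label{eq:decay}
\E[w(U_n);\tau_x>n]\le Cx^{-p/2}\mu^n,\qquad x\ge1,\ n\ge k_0 .
\end{equation}

\begin{proof}[Proof of the estimate on $W^*-W_n^*$]
By Kolmogorov's and Chebyshev's inequalities, for $x\ge2$,
\[
\p(W^*>3x/4)\le Cx^{-2},\qquad\p(W_k-W_{k-1}>x/8)\le Cm^{-k}x^{-2}.
\]
As $m\mu>1$, Lemma~\ref{lem:level} gives $\p(n<\tau_x<\infty)\le Cx^{-2}\mu^n$. For $1\le x\le2$ this bound follows from~\eqref{eq:decay} and Lemma~\ref{lem:psi}. Since $\{n<\tau_x<\infty\}=\{W_n^*\le x<W^*\}$, dominated convergence and~\eqref{eq:tail} give
\[
\mu^{-n}\E[W^*-W_n^*]=\int_1^\infty\mu^{-n}\p(n<\tau_x<\infty)\,dx\longrightarrow\nu(\Psi)\int_1^\infty H(x)\,dx .
\]
The limit is positive and finite.
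\end{proof}

\begin{proof}[Proof of the estimate on $N$]
For $x\ge W_n^*$, that is, on $\{\tau_x>n\}$, put
\[
V_n(x)=\frac{r^{n+1}}\sigma\,\frac{x-W_n}{\sqrt x}=\sqrt{\kappa(xm^n)}\;U_n .
\]
The quantities $w(V_n(x))$ and $w(U_n)$ are comparable. By~\eqref{eq:dilation}, each $g\in\cC$ satisfies $g(V_n(x))=g(U_n)+o(1)w(U_n)$ as $n\to\infty$, uniformly in $x$ and $Z_n$. Since $W_n^*\ge1$, Lemma~\ref{lem:psi} then gives
\begin{equation}\label{eq:N}
\p(N>n)=\E\psi(m^nW_n^*,Z_n)=\E\Psi(V_n(W_n^*))+o(1)\E w(V_n(W_n^*)).
\end{equation}
For $g\in\cC$, integrating the derivative of $x\mapsto g(V_n(x))$ over $[W_n^*,\infty)$ yields
\[
\E g(V_n(W_n^*))=\frac{r^{n+1}}\sigma\int_1^\infty\E\Big[-g'(V_n(x))\,\frac{x+W_n}{2x};\ \tau_x>n\Big]\frac{dx}{\sqrt x}.
\]
By~\eqref{eq:decay}, the integrand is bounded by $C\|g\|\mu^nx^{-(p+1)/2}$, which is integrable. Taking $g=w$, we see that the last term of~\eqref{eq:N} is $o(\lambda^n)$.

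Now take $g=\Psi$. We have $(x+W_n)/(2x)=1+O(r^{-n}V_n(x))$, $u|\Psi'(u)|\le Cw(u)$, and $-\Psi'\in\cC$. So~\eqref{eq:limit} and dominated convergence give
\[
\lambda^{-n}\p(N>n)\longrightarrow\frac r\sigma\,\nu(-\Psi')\int_1^\infty\frac{H(x)}{\sqrt x}\,dx\in(0,\infty).
\]
As $\lambda=m^{-(\beta-1/2)}<1$, taking differences completes the proof.
\end{proof}

\begin{proof}[Proof of the estimate on the atoms]
We first show that, for $y\ge m^{k_0}$ and $0\le z\le y$,
\begin{equation}\label{eq:local}
\p_z(Z_1=my)\le Cy^{-1/2}w(u(y,z)).
\end{equation}
This is trivial for $z=0$. For $z\ge2$, split the $z$ litters into two groups of sizes $\lfloor z/2\rfloor$ and $\lceil z/2\rceil$. If $Z_1=my$, the total of one group exceeds its mean by at least $(y-z)/2$, and the total of the other group must then take one prescribed value. By the Kolmogorov--Rogozin inequality~\cite[Chapter III]{Pet75}, a sum of $j$ independent copies of the nonconstant variable $\xi$ has no atom heavier than $Cj^{-1/2}$. With Chebyshev's inequality, this gives
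\[
\p_z(Z_1=my)\le Cz^{-1/2}\min\{1,z/(y-z)^2\},
\]
which also holds for $z=1$. Considering $z\ge y/2$ and $z<y/2$ separately, we bound this by $Cy^{-1/2}(1+u(y,z))^{-2}$. This proves~\eqref{eq:local}.

For $t\ge1$, the event $\{N=n,W^*=t\}$ implies $\tau_t>n-1$ and $Z_n=tm^n$. So~\eqref{eq:local} and~\eqref{eq:decay} give, for $n>k_0$,
\begin{equation}\label{eq:atom}
\p(N=n,\ W^*=t)\le C(\lambda/m)^n\,t^{-1-\beta/2}.
\end{equation}
Summing over $t\in m^{-n}\mathbb Z$, we get $\p(N=n,W^*>L)\le C\lambda^nL^{-\beta/2}$ for $L\ge1$. By Markov's inequality, this last bound also holds for $n\le k_0$.

Put $\delta=\beta-1/2$, so that $\lambda=m^{-\delta}$, and let $Q(k)=\sum_{j>k}q_j$. Since $\beta<1$, we can choose $\alpha<1$ with $\alpha\beta/2>\delta$. The set
\[
E_n=\bigcup_{i=0}^n\big(m^{-i}\mathbb Z\cap[1,m^{\alpha(n-i)}]\big)
\]
has at most $Cm^n$ points, and
\[
\p(W^*\notin E_n)\le\p(N>n)+C\sum_{i=0}^n\lambda^im^{-\alpha\beta(n-i)/2}\le C\lambda^n .
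\]
Hence $Q(k)\le Ck^{-\delta}$. Conversely, if $B$ is any set of at most $k$ points and $n\ge k_0$, then~\eqref{eq:atom} gives
\[
\p(W^*\notin B)\ge\p(N>n)-Ck(\lambda/m)^n\ge\lambda^n(c-Ckm^{-n}).
\]
Choosing the least $n\ge k_0$ with $Ckm^{-n}\le c/2$, we get $Q(k)\ge ck^{-\delta}$. Finally, by monotonicity, for a large enough fixed integer $M$,
\[
kq_{2k}\le Q(k)\le Ck^{-\delta},\qquad Mkq_k\ge Q(k)-Q(Mk)\ge ck^{-\delta}.
\]
These are the two required bounds.
\end{proof}

\section{Proof of Theorem~\ref{thm:bounded}}\label{sec:bounded}

Here $\xi\le d$, so $\sigma\le d$, and $C,c$ depend only on $m$ and $d$. The obstacle to uniformity is that $k_0$ is large when $\sigma$ is small. This is compensated by the fact that the martingale is then unlikely to move far from $1$.

\begin{proof}[Proof of~\eqref{eq:uniform}]
Since $X^2\le d^2/\sigma^2$, we have $m^{k_0}\le md^2/\sigma^2$, and so $\mu^{-k_0}\le C\sigma^{-2\beta}$. For $x\ge2$, Kolmogorov's inequality gives $\p(W^*>3x/4)\le C\sigma^2$. By~\eqref{eq:FJ} we have $\sup_n\E e^{cW_n}\le C$, so Doob's inequality also gives $\p(W^*>3x/4)\le Ce^{-cx}$. Combining these two bounds with weights $\beta$ and $1-\beta$, we get
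\[
\mu^{-k_0}\p(W^*>3x/4)\le Ce^{-c(1-\beta)x}.
\]
Next, Hoeffding's inequality, applied given $Z_{k-1}$, shows that
\[
\p(W_{k-1}\le3x/4,\ W_k>7x/8)\le\exp\Big\{-\frac{xm^k}{32d^2}\Big\}\le\exp\Big\{-\frac{x+m^k}{64d^2}\Big\}.
\]
Inserting both estimates in Lemma~\ref{lem:level} proves~\eqref{eq:uniform}.
\end{proof}

We now recall the tree $T$ of~\cite{FJ23}. Set $x=8md/(m-1)$. For an individual $v$ of generation $|v|$, let $n_v$ be the first $n>|v|$ at which $v$ has more than $xm^n$ descendants in generation $n$. The root of $T$ is the ancestor, and a vertex $v$ of $T$ is a leaf if $n_v=\infty$. Otherwise, the litters of its descendants in generation $n_v-1$ are revealed in a fixed order, until their total exceeds\footnote{In~\cite{FJ23} the exploration stops when the total is at least $xm^{n_v}$. The two rules differ only if this number is an integer. We use the strict inequality, as in the definition of $n_v$, so that the exploration is a stopping rule.} $xm^{n_v}$. The children of $v$ in $T$ are then:
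\begin{itemize}
\item the revealed individuals of generation $n_v$, whose number is more than $xm^{n_v}$ and at most $xm^{n_v}+d\le2xm^{n_v}$;
\item the descendants of $v$ in generation $n_v-1$ whose litters were not revealed, of which there are at most $xm^{n_v-1}$.
\end{itemize}
Given the exploration, these children start independent copies of the branching process.

\begin{proof}[Proof of the estimate on $|T|$]
Let $e_n$ be the expected number of vertices $v$ of $T$ with $n_v=n$. We first bound $\sum_ne_n$ as in~\cite{FJ23}. Since $\E W_\infty^2\le1+d/(m-1)\le x/8$, Doob's inequality shows that a vertex of generation $k$ is internal with probability $\p(W^*>xm^k)\le1/(8xm^k)$. Each internal vertex thus has at most $3/8$ internal children on average. Hence $T$ is almost surely finite, and $\sum_ne_n\le8/5$.

By~\eqref{eq:uniform}, a vertex $v$ of generation $k<n$ has $n_v=n$ with probability
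\[
\p(\tau_{xm^k}=n-k)\le C\mu^{n-k}e^{-cxm^k}\le\frac{C\mu^n}{xm^k}.
\]
So each internal vertex has at most $C\mu^n$ such children on average. Including the root, we get $e_n\le C\mu^n(1+\sum_je_j)\le C\mu^n$.

An internal vertex $v$ has at most $3xm^{n_v}$ children. For $t\ge1$, the event $|T|>t$ implies $|T|-1\ge t/2$. As $\min(1,\cdot)$ is subadditive,
\[
\p(|T|>t)\le\sum_ne_n\min\Big\{1,\frac{6xm^n}t\Big\}\le Ct^{-\beta},
\]
where the last step uses $0<\beta<1$. For the lower bound, the children of the root alone give $|T|>xm^{\tau_x}$ on $\{\tau_x<\infty\}$. Since $x\ge x_*$, Theorem~\ref{thm:passage} yields $\p(|T|>t)\ge c_0t^{-\beta}$.
\end{proof}

\begin{thebibliography}{ABRS23}

\bibitem[ABRS23]{ABRS23} Alsmeyer, G., Bostan, A., Raschel, K. and Simon, T.: Persistence for a class of order-one autoregressive processes and Mallows--Riordan polynomials. \emph{Advances in Applied Mathematics}, 150, 2023.

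\bibitem[AMZ21]{AMZ21} Aurzada, F., Mukherjee, S. and Zeitouni, O.: Persistence exponents in Markov chains. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 57(3):1411--1441, 2021.

\bibitem[BB93]{BB93} Biggins, J. D. and Bingham, N. H.: Large deviations in the supercritical branching process. \emph{Advances in Applied Probability}, 25(4):757--772, 1993.

\bibitem[FJ23]{FJ23} Fernley, J. and Jacob, E.: A universal right tail upper bound for supercritical Galton-Watson processes with bounded offspring. arXiv:2307.07241, 2023.

\bibitem[FKK66]{FKK66} Friedman, N., Katz, M. and Koopmans, L. H.: Convergence rates for the central limit theorem. \emph{Proceedings of the National Academy of Sciences}, 56:1062--1065, 1966.

\bibitem[FW09]{FW09} Fleischmann, K. and Wachtel, V.: On the left tail asymptotics for the limit law of supercritical Galton--Watson processes in the B\"ottcher case. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 45(1):201--225, 2009.

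\bibitem[Har48]{Har48} Harris, T. E.: Branching processes. \emph{The Annals of Mathematical Statistics}, 19(4):474--494, 1948.

\bibitem[Hey71]{Hey71} Heyde, C. C.: Some central limit analogues for supercritical Galton-Watson processes. \emph{Journal of Applied Probability}, 8:52--59, 1971.

\bibitem[HL71]{HL71} Heyde, C. C. and Leslie, J. R.: Improved classical limit analogues for Galton-Watson processes with or without immigration. \emph{Bulletin of the Australian Mathematical Society}, 5:145--155, 1971.

\bibitem[HKW20]{HKW20} Hinrichs, G., Kolb, M. and Wachtel, V.: Persistence of one-dimensional AR(1)-sequences. \emph{Journal of Theoretical Probability}, 33:65--102, 2020. arXiv:1801.04485.

\bibitem[IK16]{IK16} Iksanov, A. and Kabluchko, Z.: A central limit theorem and a law of the iterated logarithm for the Biggins martingale of the supercritical branching random walk. \emph{Journal of Applied Probability}, 53(4):1178--1192, 2016.

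\bibitem[MBE01]{MBE01} Majumdar, S. N., Bray, A. J. and Ehrhardt, G. C. M. A.: Persistence of a continuous stochastic process with discrete-time sampling. \emph{Physical Review E}, 64:015101(R), 2001.

\bibitem[Pet75]{Pet75} Petrov, V. V.: \emph{Sums of Independent Random Variables}. Springer, 1975.

\bibitem[SGS15]{SGS15} Schulte-Geers, E. and Stadje, W.: Maximal percentages in P\'olya's urn. \emph{Journal of Applied Probability}, 52(1):180--190, 2015.

\bibitem[WDK13]{WDK13} Wachtel, V. I., Denisov, D. E. and Korshunov, D. A.: Tail asymptotics for the supercritical Galton-Watson process in the heavy-tailed case. \emph{Proceedings of the Steklov Institute of Mathematics}, 282:273--297, 2013.

\end{thebibliography}

\end{document}
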